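\documentclass[aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An elementary proof of the optimal pulse sequence in the spring model of STIRAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of optimality for the pulse sequence that Evangelakos, Paspalakis and Stefanatos obtained for the spring model of STIRAP. In this model a nonnegative control of fixed area takes a damped oscillator from equilibrium back to equilibrium in a given time, and the cost is the integrated squared displacement. For normalized decay rate $0<\Gamma<2$, and for every duration at which their two switching times are ordered, we show that their sequence of four impulses and one constant pulse is the unique global minimizer. The proof observes that the displacement divided by the impulse response is monotone, and then completes a square. It needs no maximum principle, adjoint system or Laplace transform. The same argument gives an optimum with at most three impulses for the shorter durations, down to $4\pi/\sqrt{4-\Gamma^2}$, below which no admissible control exists. These results are exact for the spring model, which is an approximation to the three-level system.
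\end{abstract}

\maketitle

\section{Introduction}

In stimulated Raman adiabatic passage (STIRAP), two laser fields carry population between the lower levels of a $\Lambda$ system while the decaying upper level stays almost empty \cite{Bergmann98,Vitanov17}. When the available time is finite some occupation of that level is unavoidable, and optimal control and shortcuts to adiabaticity \cite{STA19} are used to limit the resulting loss.

The optimal pulses depend on the cost and on the constraints. Minimum time and minimum fluence were treated in Ref.~\cite{Boscain02} for the lossless system, while Refs.~\cite{Yuan12,Assemat12} identified problems whose solutions follow the counterintuitive pulse order. For a fixed total field amplitude, Stefanatos and Paspalakis studied first the limit of strong decay \cite{SP21} and then the full system with a nondecreasing mixing angle \cite{SP22}, for which the optimal pulses were computed numerically.

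The work closest to ours is that of Evangelakos, Paspalakis and Stefanatos \cite{EPS}. With the spin to spring mapping \cite{Li17,Martikyan20} they replaced the latter problem by one for a damped oscillator. Their main result is its optimal control, made of four impulses, two off intervals and a constant singular pulse. To obtain it they apply the maximum principle, analyze the singular arcs, propose an order for the pulses, and integrate the adjoint system over each off interval by Laplace transform. This yields two transcendental equations for the switching times. The existence and uniqueness of the roots, and the sign of the switching function inside the off intervals, are not examined there. We know of no other derivation.

In the present article we prove this result directly. A nonnegative force can only increase the ratio of the displacement to the impulse response during the first half period. This gives one integral inequality at each end of the time interval, and adding the two proves optimality. Each switching time is fixed by a simple rule: the plateau of the trajectory equals a weighted mean of the adjacent free arc. For $0<\Gamma<2$ we thus recover the pulse sequence of Ref.~\cite{EPS} whenever its switching times are ordered, together with uniqueness and the minimum cost. The remaining durations require only a few more lines.

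The problem and the form of the answer are due to Ref.~\cite{EPS}, and our tools are classical. Monotone ratios of log-concave kernels belong to the theory of total positivity \cite{Karlin68}, and the argument with a single sign change is familiar from Ref.~\cite{Karlin63}. The weighted mean is the pooling rule of isotonic regression \cite{Barlow72}, and the last step is the usual test for the point of least norm in a convex set \cite{Luenberger69}. All that we use is proved below.

The article is organized as follows. Section~\ref{sec:problem} states the spring problem, and Sec.~\ref{sec:analysis} proves the basic inequality. In Sec.~\ref{sec:solution} we solve the problem, in Sec.~\ref{sec:application} we evaluate an example, and Sec.~\ref{sec:conclusion} concludes. The appendix, which is not needed for optimality, matches our switching equations with those of Ref.~\cite{EPS}.

\section{From the spin to the spring problem}
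\label{sec:problem}

Let the pump and Stokes Rabi frequencies be $\Omega_0\sin\theta$ and $\Omega_0\cos\theta$, and measure time in units of $1/\Omega_0$. On resonance, the real amplitudes $z$, $x$ and $y$ of the dark, bright and upper states obey \cite{EPS}
\begin{equation}
\dot z=-\dot\theta x,\quad
\dot x=\tfrac12 y+\dot\theta z,\quad
\dot y=-\tfrac12(\Gamma y+x),
\end{equation}
where $\Gamma$ is the decay rate. Setting $u=\dot\theta z$ and $w=-2y$, and eliminating $x$, we find
\begin{equation}
\label{spring}
\ddot w+2\gamma\dot w+\tfrac14 w=u,\qquad \gamma=\Gamma/4 .
\end{equation}
The mixing angle should increase from $0$ to $\pi/2$. In the approximation $z\approx1$ this means
\begin{equation}
\label{constraints}
u\geq0,\qquad \int_0^T u\,dt=\frac{\pi}{2}.
\end{equation}

We call a control \emph{admissible} if it satisfies Eq.~(\ref{constraints}) and takes the oscillator from $w=\dot w=0$ at $t=0^-$ to $w=\dot w=0$ at $t=T^+$. Impulses are allowed anywhere in $[0,T]$. In precise terms, $u$ is a nonnegative measure on $[0,T]$, and the continuous function $w$, extended by zero, solves Eq.~(\ref{spring}) on the whole line in the sense of distributions. The spring problem is to minimize, among admissible controls, the loss
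\begin{equation}
\label{cost}
J[u]=\Gamma\int_0^T y^2\,dt=\gamma\int_0^T w^2\,dt .
\end{equation}
Integration of Eq.~(\ref{spring}) shows that the area condition is equivalent to
\begin{equation}
\label{area}
\int_0^T w\,dt=2\pi .
\end{equation}
As in Ref.~\cite{EPS}, we take $0<\Gamma<2$.

\section{Analysis of the spring problem}
\label{sec:analysis}

Let $\omega=\sqrt{4-\Gamma^2}/4$ be the frequency of the free motion and $\tau=\pi/\omega$ its half period. The responses to a unit impulse, forward ($-$) and backward ($+$) in time, are
\begin{equation}
g_\pm(t)=e^{\pm\gamma t}\,\frac{\sin\omega t}{\omega}.
\end{equation}
They are positive on $(0,\tau)$, where
\begin{equation}
\label{logder}
\dot g_\pm/g_\pm=\pm\gamma+\omega\cot\omega t
\end{equation}
decreases from $+\infty$ to $-\infty$. Each of them therefore rises to a single turning point and then falls.

For an admissible control write $w_-(t)=w(t)$ and $w_+(t)=w(T-t)$, and define $u_\pm$ in the same way. Time reversal changes only the sign of $\gamma$ in Eq.~(\ref{spring}). Since the oscillator is at equilibrium at both ends,
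\begin{equation}
\label{duhamel}
w_\pm(t)=\int_{[0,t]} g_\pm(t-r)\,u_\pm(r)\,dr .
\end{equation}
For $0<t<\tau$ we divide by $g_\pm(t)$ and obtain
\begin{equation}
\label{ratio}
\frac{w_\pm(t)}{g_\pm(t)}=\int_{[0,t]} e^{\mp\gamma r}
(\cos\omega r-\sin\omega r\cot\omega t)\,u_\pm(r)\,dr .
\end{equation}
The kernel is nonnegative and nondecreasing in $t$, and the range of integration grows with $t$. Hence \emph{the ratio $w_\pm/g_\pm$ is nondecreasing on $(0,\tau)$}.

To exploit this, we introduce for $0<a<\tau$ the mean of $g_\pm/g_\pm(a)$ over $[0,a]$, taken with weight $g_\pm$:
\begin{equation}
\label{rho}
\rho_\pm(a)=\frac{\int_0^a g_\pm^2\,dt}{g_\pm(a)\int_0^a g_\pm\,dt}.
\end{equation}

\begin{lemma}
Let $0<a<\tau$ and $a\leq T$, and suppose that $\lambda=\rho_\pm(a)\leq1$. Then every admissible control satisfies
\begin{equation}
\label{key}
\int_0^a w_\pm(t)\left[\frac{g_\pm(t)}{g_\pm(a)}-\lambda\right]dt\geq0,
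\end{equation}
with equality if $w_\pm$ is proportional to $g_\pm$ on $[0,a]$.
\end{lemma}

\begin{proof}
Let $h(t)$ denote the bracket. Equation~(\ref{rho}) says that $\int_0^a g_\pm h\,dt=0$, which is the case of equality. Now $h(0)<0\leq h(a)$, and $g_\pm$ has a single turning point. So there is $c\in(0,a]$ with $h\leq0$ on $[0,c]$ and $h\geq0$ on $[c,a]$. With $q=w_\pm/g_\pm$ we have
\[
\int_0^a w_\pm h\,dt=\int_0^a [q(t)-q(c)]\,h(t)\,g_\pm(t)\,dt .
\]
Since $q$ is nondecreasing, the last integrand is nonnegative.
\end{proof}

\section{Solution of the spring problem}
\label{sec:solution}

\subsection{Switching times}

The difference $1-\rho_\pm(a)$ has the sign of
\begin{equation}
\label{D}
D_\pm(a)=g_\pm(a)\int_0^a g_\pm\,dt-\int_0^a g_\pm^2\,dt,
\end{equation}
whose derivative is $\dot g_\pm(a)\int_0^a g_\pm\,dt$. Thus $D_\pm$ rises from zero until the turning point of $g_\pm$, and then falls to $D_\pm(\tau)=-\int_0^\tau g_\pm^2\,dt<0$. It follows that there is exactly one $a_\pm\in(0,\tau)$ with
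\begin{equation}
\label{switch}
\rho_\pm(a_\pm)=1,
\end{equation}
and that
\begin{equation}
\label{signs}
\dot g_\pm(a_\pm)<0,\qquad \rho_\pm<1\ \text{ on }(0,a_\pm).
\end{equation}
The numbers $a_\pm$ depend only on $\Gamma$. They will be the lengths of the two off intervals, which fit into $[0,T]$ exactly when $T\geq T_c=a_-+a_+$.

\subsection{Optimal control}

For $a,b\in(0,\tau)$ with $a+b\leq T$, join two free arcs by a plateau:
\begin{equation}
\label{F}
F(t)=
\begin{cases}
g_-(t)/g_-(a), & 0\leq t\leq a,\\
1, & a\leq t\leq T-b,\\
g_+(T-t)/g_+(b), & T-b\leq t\leq T .
\end{cases}
\end{equation}
The multiple of $F$ that satisfies Eq.~(\ref{area}) is
\begin{equation}
w_*=\frac{2\pi}{\ell}F,\qquad \ell=\int_0^T F\,dt .
\end{equation}
By Eq.~(\ref{spring}), the control producing $w_*$ vanishes on the free arcs, equals $w_*/4$ on the plateau, and has impulses equal to the jumps of $\dot w_*$. With $t_1=a$, $t_2=T-b$ and $\chi$ the indicator function of $(t_1,t_2)$, it is
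\begin{equation}
\label{control}
\begin{split}
u_*(t)={}&v_1\delta(t)+v_2\delta(t-t_1)+u_s\chi(t)\\
&+v_3\delta(t-t_2)+v_4\delta(t-T),
\end{split}
\end{equation}
where $u_s=\pi/(2\ell)$ and
\begin{equation}
\label{impulses}
\begin{aligned}
v_1&=4u_s/g_-(a), & v_2&=-v_1\,\dot g_-(a),\\
v_4&=4u_s/g_+(b), & v_3&=-v_4\,\dot g_+(b).
\end{aligned}
\end{equation}
Together with $\int u_*\,dt=\pi/2$, these are Eqs.~(41), (49) and (50) of Ref.~\cite{EPS}.

\begin{theorem}
\label{main}
Let $0<\Gamma<2$ and $T\geq T_c$. The control (\ref{control}) with $t_1=a_-$ and $t_2=T-a_+$ is the unique solution of the spring problem. Its cost is $J_*=\pi^2\Gamma/\ell$, and every admissible control satisfies
\begin{equation}
\label{gap}
J[u]\geq J_*+\gamma\int_0^T(w-w_*)^2\,dt .
\end{equation}
\end{theorem}

\begin{proof}
By Eq.~(\ref{signs}) all four impulses are positive, so $u_*$ is admissible. Let $w$ be the trajectory of any admissible control. The function $F-1$ vanishes on the plateau, so adding the two inequalities (\ref{key}) with $\lambda=1$ gives
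\begin{equation}
\label{sum}
\int_0^T w\,(F-1)\,dt\geq0,
\end{equation}
with equality for $w=w_*$. By Eq.~(\ref{area}) this reads
\[
\int_0^T wF\,dt\geq2\pi=\int_0^T w_*F\,dt .
\]
Multiplying by $2\pi/\ell$, we get
\[
\int_0^T w_*^2\,dt=\frac{4\pi^2}{\ell},\qquad
\int_0^T w_*(w-w_*)\,dt\geq0 .
\]
The first relation gives $J_*$. The second gives Eq.~(\ref{gap}), since
\[
w^2=w_*^2+2w_*(w-w_*)+(w-w_*)^2 .
\]
Finally, $J[u]=J_*$ forces $w=w_*$, and then $u=u_*$ by Eq.~(\ref{spring}).
\end{proof}

This completes the proof of the result of Ref.~\cite{EPS}.

\subsection{Shorter durations}

By Eq.~(\ref{logder}) the turning points of $g_-$ and $g_+$ add up to $\tau$, so $T_c>\tau$. For $T<T_c$ the plateau disappears, but the Lemma still applies.

\begin{theorem}
Let $0<\Gamma<2$. If $\tau\leq T<T_c$, there are $a\in(0,a_-)$ and $b\in(0,a_+)$ with
\[
a+b=T,\qquad \rho_-(a)=\rho_+(b)=\lambda<1 .
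\]
The corresponding control (\ref{control}), which consists of at most three impulses, is the unique solution of the spring problem, and its cost is $\lambda\pi^2\Gamma/\ell$. If $T<\tau$, no admissible control exists.
\end{theorem}

\begin{proof}
Let $\tau\leq T<T_c$. Then $0<T-a_+<a_-<T$. By Eqs.~(\ref{switch}) and (\ref{signs}), the continuous function $\rho_-(a)-\rho_+(T-a)$ is negative at $a=T-a_+$ and positive at $a=a_-$. A zero between these points provides $a$, $b$ and $\lambda$.

The two inner impulses now act at the same instant. By Eq.~(\ref{logder}) their sum is
\[
v_2+v_3=-\frac{4u_s\,\omega\sin\omega T}{\sin\omega a\,\sin\omega b}\geq0,
\]
because $\pi\leq\omega T<2\pi$. So $u_*$ is admissible. The two arcs cover $[0,T]$, and the Lemma gives Eq.~(\ref{sum}) with $F-\lambda$ in place of $F-1$. The proof of Theorem~\ref{main} then goes through with $\int wF\,dt\geq2\pi\lambda=\int w_*F\,dt$.

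If $T<\tau$, then $g_->0$ on $(0,T]$. By Eq.~(\ref{duhamel}), the condition $w(T)=0$ forces $u$ to be concentrated at $t=T$. Then $w=0$ on $[0,T]$, contrary to Eq.~(\ref{area}).
\end{proof}

For $\Gamma\geq2$ the impulse response is positive at all positive times, so the last argument excludes admissible controls for every $T$. The two theorems therefore cover all feasible cases with $\Gamma>0$.

\section{Application to the STIRAP pulses}
\label{sec:application}

Following Ref.~\cite{EPS}, the laser fields are obtained from $\dot\theta=u_*$. For $T\geq T_c$ the normalization can be read from the area of Eq.~(\ref{control}). It gives $\ell=T-\Delta$, where
\begin{equation}
\Delta=T_c-4\,\frac{1-\dot g_-(a_-)}{g_-(a_-)}-4\,\frac{1-\dot g_+(a_+)}{g_+(a_+)}
\end{equation}
depends only on $\Gamma$. Hence
\begin{equation}
u_s=\frac{\pi}{2(T-\Delta)},\qquad J_*=\frac{\pi^2\Gamma}{T-\Delta}.
\end{equation}
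Compared with the reference value $\pi^2\Gamma/T$, found in Ref.~\cite{EPS} by ignoring the dynamics, the constraint $u\geq0$ thus costs a fixed amount of time $\Delta$.

For $\Gamma=0.1$ we have $a_-\approx4.181$, $a_+\approx4.384$, $T_c\approx8.565$ and $\Delta\approx1.26$. With $T=20$, Eq.~(\ref{impulses}) gives $u_s\approx0.0838$ and
\[
(v_1,v_2,v_3,v_4)\approx(0.2138,\,0.1036,\,0.1108,\,0.1842),
\]
in agreement with Table~II of Ref.~\cite{EPS}. The minimum cost is $J_*\approx0.0527$. The efficiency of these pulses in the three-level system itself was studied numerically in that work, and our theorems make no claim about it.

\section{Conclusion}
\label{sec:conclusion}

We proved that, for $0<\Gamma<2$ and $T\geq T_c$, the pulse sequence of Ref.~\cite{EPS} is the unique global optimum of the spring problem. The proof rested on the monotonicity of the displacement divided by the impulse response, applied once from each end of the time interval. The same inequality gave the optimum for $\tau\leq T<T_c$, and shorter durations admit no control. The argument uses the linearity of the oscillator, and we have not extended it to the original spin problem.

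\appendix*
\section{Closed form of the switching equations}

Put
\[
A=\cos\omega a\mp\frac{\gamma}{\omega}\sin\omega a,\qquad
B=\pm A+\frac{\omega}{\gamma\sin\omega a}.
\]
Since $\gamma/\omega=\Gamma/\sqrt{4-\Gamma^2}$, the double angle formulas show that these are the coefficients of Ref.~\cite{EPS}. The lower signs with $a=t_1$ give its $A_1,B_1$ of Eq.~(54), and the upper signs with $a=T-t_2$ give its $A_2,B_2$ of Eq.~(57).

Let $C=Ae^{\pm\gamma a}=\dot g_\pm\mp2\gamma g_\pm$. Differentiation with respect to $a$ gives $C'=-g_\pm/4$ and $(g_\pm C)'=e^{\pm2\gamma a}-g_\pm^2/2$. Therefore
\begin{align*}
\int_0^a g_\pm\,dt&=4(1-C),\\
\int_0^a g_\pm^2\,dt&=\frac{2}{\gamma}e^{\pm\gamma a}\sinh\gamma a-2g_\pm C .
\end{align*}
Substitution in Eq.~(\ref{D}) yields
\[
D_\pm(a)=2g_\pm(a)\,[\,2-A\cosh\gamma a-B\sinh\gamma a\,].
\]
So Eq.~(\ref{switch}) is equivalent to
\begin{equation}
\label{closed}
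A\cosh\gamma a+B\sinh\gamma a=2 .
\end{equation}
These are exactly the switching conditions of Ref.~\cite{EPS}, namely that its Eqs.~(53) and (56) take the value $2$.

That work goes on to solve for $\cosh\gamma a$, which involves a choice of sign. At a root of Eq.~(\ref{closed}),
\[
A\sinh\gamma a+B\cosh\gamma a=\frac{1}{\gamma g_\pm(a)}\pm2 .
\]
This quantity is positive, because $\gamma g_-(a)\leq\gamma ae^{-\gamma a}<1/2$, and its square is $4-A^2+B^2$. Hence
\[
(A^2-B^2)\cosh\gamma a=2A-B\sqrt{4-A^2+B^2}.
\]
Equations~(55) and (58) of Ref.~\cite{EPS} have $|B|$ in front of the square root. They agree with this whenever $B\geq0$, and otherwise the opposite sign must be taken. Since $|A|\leq1/(2\omega)$, we have $B\geq0$ for all $\Gamma\leq1$, which includes the examples treated there. Equations~(\ref{switch}) and (\ref{closed}) hold for all $0<\Gamma<2$ without such a choice.

\end{document}
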